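# The Benefit of Timing on Learning Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collective that steers a learning platform is usually assumed to choose one strategy and keep it. But the platform trains on old data, so the collective may earn more by varying its strategy. We ask how much past data a platform must keep, and how it should weight them, to make such timing worthless. Suppose the collective's problem is smooth and strongly concave for every collective size, with condition number $\kappa$. Once $\kappa>1$, sliding windows and exponential forgetting of any length can be exploited, and so can training on the full history. In contrast, ordinary risk minimization on about $e^{\pi\kappa+1}$ rounds of data, weighted roughly by inverse age, makes the benefit of timing exactly zero. No learning algorithm can guarantee this with fewer than about $e^{\pi\kappa-1}$ rounds. Without concavity, we determine the exact limiting benefit against this weighting: timing lets the whole population earn what the innermost of a nested sequence of smaller collectives would earn.

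## 1 Introduction

Users who coordinate the data they submit can influence what a platform learns. Zhu, Zrnic and Mendler-Dünner (2025) study what this influence is worth. Their collective anticipates retraining, chooses the best fixed strategy, and is evaluated against the model that this strategy induces. They find that a collective with a fixed strategy stabilizes retraining. They also find that a large collective can do worse than a small one, because the learner reacts to it more strongly.

A collective that anticipates retraining need not keep its strategy fixed. Today's data are scored by a model fitted to yesterday's. Drivers on a ride-hailing platform could, for instance, avoid a district until the platform predicts a shortage there, then move in and start avoiding another. We call the long-run gain from such schedules, over the best fixed strategy, the *benefit of timing*. The static analysis describes a far-sighted collective only when this benefit is zero.

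Whether it is zero depends on how the platform weights data of different ages, a choice that is invisible in the static analysis. We find the best weighting and the length of history it needs.

### 1.1 Our contributions

Two quantities govern the answer. The first, $\mu$, is the strong concavity of the size-aware objective of Zhu et al., taken over all collective sizes. The second, $L$, is the Lipschitz constant of the vector field behind their alignment term. A learner has *memory* $m$ if it uses only the last $m$ rounds of data. *Harmonic retraining* is risk minimization with weights roughly proportional to $1/\text{age}$.

**Theorem 1 (Informal).** *Let strategies lie in a ball of radius $R$. Among learners with memory $m$, the smallest worst-case benefit of timing is*
$$\frac{R^2}{2}\left(\frac{\pi L}{\log(m+1)+c}-\mu\right)_+\qquad\text{for some } c\in[-1,1].$$
*Harmonic retraining achieves the bound with $c=-1$. In particular, memory $\Theta(e^{\pi L/\mu})$ is necessary and sufficient for a fixed strategy to be exactly optimal.*

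The upper bound is global, holds for nonlinear problems, and does not depend on the dimension. The lower bound covers randomized and time-varying learners.

Our collective is always the whole population, yet the theorem involves collectives of every size. The second result explains why. Against harmonic retraining, a deviation that lasts $m^\alpha$ rounds moves the model as much as a permanent deviation by an $\alpha$-fraction of the population.

**Theorem 2 (Informal).** *For every smooth problem, the value of the best schedule against harmonic retraining converges as $m\to\infty$. The limit is the best expected utility of the innermost group in a nested sequence of collectives, each making a mean-preserving random deviation from the one around it.*

A collective that suffers from its size can therefore use time to act as a smaller one.

### 1.2 Background and related work

Performative prediction (Perdomo et al., 2020) studies retraining on data that react to the model. Khorsandi et al. (2025) show that reusing old data can improve convergence when the population reacts myopically. Zrnic et al. (2021) and Hardt et al. (2023) let the population lead. We build on Zhu et al. (2025), from whom we take the static benchmark, the size-aware objective and the notion of alignment.

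Time-varying play can beat the Stackelberg value against myopic best responders (Schipper, 2019) and mean-based learners (Deng et al., 2019). Low swap regret prevents this, and is necessary for doing so in all games (Deng et al., 2019; Mansour et al., 2022). Schneider and Vodrahalli (2024) study external regret under bounded memory and show that old and recent rounds must be treated differently. Testing a steady state against sinusoids, as in Section 3, is classical in periodic control (Bittanti et al., 1973).

The closest quantitative results concern calibration, which also limits a leader's gain (Haghtalab et al., 2023). Fishelson and Mohri (2026) use harmonic weights and the discrete Hilbert transform to obtain average Euclidean calibration error $O(1/\log N)$ after $N$ rounds. The preprint arXiv:2612.46695 improves this to $\pi/\log(N+1)$. Fishelson et al. (2025) show that $\exp(\mathrm{poly}(1/\varepsilon))$ rounds are needed for error $\varepsilon$. Harmonic weights and the order $1/\log m$ should be credited to this line of work. Its learners output distributions over forecasts, and its error bounds are positive at every finite horizon. We obtain exactly zero gain at finite memory, with one deterministic model, and locate the required memory up to a constant factor. This cannot follow from calibration, since our learner remains exploitable in non-concave problems (Appendix B).

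Our proof uses two tools from probability. Concavity along a family of directions controls martingale transforms (Burkholder, 1984), and conditioning a martingale transform produces a Fourier multiplier (see Bañuelos and Bogdan, 2007). Here the directions are the collective sizes. The lower bound uses the logarithmic growth of triangular truncation (Kwapień and Pełczyński, 1970).

## 2 Setup

**Learning platform.** The learner has a loss $\ell$. Its response to a distribution $\mathcal D$ is the risk minimizer $\mathcal A(\mathcal D)=\arg\min_{\theta\in\Theta}\mathbb E_{z\sim\mathcal D}[\ell(z,\theta)]$, assumed unique.

**Collective.** Strategies are indexed by $\eta\in K$, where $K\subset\mathbb R^d$ is compact, convex and contained in a ball of radius $R$. Strategy $\eta$ produces the data distribution $\mathcal D_\eta$. Agents have utility $u(z,\theta)$, which includes any cost of modifying data.

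**Assumption 1 (Pooling).** *For all convex combinations, $\mathcal A(\sum_j w_j\mathcal D_{\eta_j})=\mathcal A(\mathcal D_{\sum_j w_j\eta_j})$.*

This holds whenever the risk is affine in $\eta$ up to a term free of $\theta$. It therefore covers the linear parameterizations of Zhu et al. It also covers additive label modifications under squared loss, for any model class.

The utility of playing $\eta$ against a model trained on $\xi$ is
$$V(\eta,\xi)=\mathbb E_{z\sim\mathcal D_\eta}\big[u(z,\mathcal A(\mathcal D_\xi))\big].$$
A fixed strategy earns $U(\eta)=V(\eta,\eta)$. The best fixed strategy $\eta^\sharp$ earns $U^\sharp=\max_K U$.

**Assumption 2 ($L$-smoothness).** *$V$ is continuous, and $\phi=\nabla_\xi V$ exists and satisfies*
$$\|\phi(\eta,\xi)-\phi(\eta',\xi')\|\le L_1\|\eta-\eta'\|+L_2\|\xi-\xi'\|,\qquad L_1+L_2\le L .$$

Both assumptions are in force throughout. For linear parameterizations, the alignment term of Zhu et al. is $\Phi=-\langle\phi(\eta^*,\eta^*),\eta^\sharp-\eta^*\rangle$, where $\eta^*$ is the selfish equilibrium. Their bound on the benefit of coordination thus uses the value of $\phi$, while ours uses its variation.

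**Collective size.** A collective of size $\alpha$, in a population whose other members play $\eta_0$, maximizes the size-aware objective
$$\eta\mapsto V\big(\eta,\ \alpha\eta+(1-\alpha)\eta_0\big).$$
The problem is *$\mu$-concave at size $\alpha$* if this function is $\mu$-strongly concave for every $\eta_0\in K$. We allow $\mu=0$, meaning concave. Size $0$ is the problem of selfish agents, and size $1$ is that of maximizing $U$. Linear parameterizations have $\mu=0$ at size $0$. Additive modifications with quadratic costs can have $\mu>0$ at all sizes.

**Schedules and memory.** The collective chooses a schedule $(\eta_t)_{t\in\mathbb Z}$ in $K$. A *learner with memory $m$* chooses $\theta_t$ as a measurable, possibly random, function of $t$ and $\eta_{t-1},\dots,\eta_{t-m}$. It may know everything about the problem except $u$.

The main example is *weighted retraining* with fixed weights $w_j\ge0$ that sum to one:
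$$\theta_t=\mathcal A\Big(\sum_{j\ge1}w_j\mathcal D_{\eta_{t-j}}\Big).$$
The collective then earns $V(\eta_t,\xi_t)$ in round $t$, where $\xi_t=\sum_j w_j\eta_{t-j}$.

**Definition 1 (Benefit of timing).**
$$\mathrm T=\sup_{(\eta_t)}\ \limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E\,\mathbb E_{z\sim\mathcal D_{\eta_t}}[u(z,\theta_t)]\ -\ U^\sharp .$$

Under weighted retraining $\mathrm T\ge0$, since the schedule may be constant.

## 3 Standard retraining

Our examples use *mean estimation*: $K=\Theta$ is the ball of radius $R$ around the origin, $\mathcal D_\eta$ is the point mass at $\eta$, and $\ell(z,\theta)=\|z-\theta\|^2$. In this case $V=u$.

**Example 1 (Rotating preferences).** Let $J$ be skew-symmetric with $\|J\|\le1$, let $b\in\mathbb R^d$, and set
$$u(z,\theta)=-\tfrac\mu2\|z\|^2+L\langle z,J\theta\rangle+\langle b,z-\theta\rangle.\tag{1}$$
This problem is $L$-smooth. Each size-aware objective is $-\frac\mu2\|\eta\|^2$ plus an affine function, so the problem is $\mu$-concave at every size. Moreover $U(\eta)=-\frac\mu2\|\eta\|^2$ and $U^\sharp=0$.

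In the *planar case*, $d=2$, $b=0$, and $J$ is a quarter turn. For $\mu>0$, the only selfish equilibrium is then the origin, so coordinating on a fixed strategy brings no benefit. Timing does.

**Proposition 3.** *In the planar case of Example 1, $\mathrm T\ge\frac{R^2}{2}(L-\mu)$ for each of the following learners:*

1. *a sliding window of any length $m$, with $w_j=1/m$ for $j\le m$;*
2. *exponential forgetting, with $w_j=(1-s)s^{j-1}$ for any $s\in[0,1)$;*
3. *training on all of rounds $1,\dots,t-1$ with equal weights.*

Each of these rules has one dominant time scale, and the collective rotates at the matching speed. More memory only makes it rotate more slowly. All proofs are in Appendix A.

## 4 Harmonic retraining

Proposition 3 suggests giving every time scale the same total weight. *Harmonic retraining with memory $m$* uses
$$w_j=\frac{r^j}{jZ}\quad(1\le j\le m),\qquad r=1-\frac2{m+1},\qquad Z=\sum_{j=1}^m\frac{r^j}{j}.\tag{2}$$
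The weights depend on $m$ alone.

**Theorem 4 (Upper bound).** *Suppose the problem is $\mu$-concave at every size $\alpha\in[0,1]$. Under harmonic retraining with memory $m\ge19$,*
$$\mathrm T\le\frac{R^2}{2}\left(\frac{\pi L}{\log(m+1)-1}-\mu\right)_+ .$$
*If $\mu>0$ and $m+1\ge e^{\pi L/\mu+1}$, then there is $c>0$ such that every schedule satisfies*
$$\sum_{t=1}^N V(\eta_t,\xi_t)\le NU^\sharp-c\sum_{t=1}^N\|\eta_t-\eta^\sharp\|^2+2m\max|V|\qquad\text{for all }N.$$

Above the threshold, the collective's total gain over all time is bounded, and persistent deviations from $\eta^\sharp$ strictly lose. The exponential memory requirement is unavoidable.

**Theorem 5 (Lower bound).** *Let $m\ge19$, $L>0$ and $\mu\ge0$. There is $d\le m+2$ such that, for every learner with memory $m$ for mean estimation in $\mathbb R^d$, some utility of the form (1) has*
$$\mathrm T\ge\frac{R^2}{2}\left(\frac{\pi L}{\log(m+1)+1}-\mu\right).$$
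*For weighted retraining with memory $m$, the planar case already gives this bound.*

**Corollary 1.** *For $\kappa\ge2$, let $m^*$ be the least memory with which a learner can guarantee $\mathrm T\le0$ in every problem that is $\mu$-concave at all sizes with $L/\mu\le\kappa$. Then*
$$e^{\pi\kappa-1}\le m^*+1\le\lceil e^{\pi\kappa+1}\rceil .$$

Thus randomization, ensembles and adaptive weights can save at most a factor of about $e^2$ in memory over one weighted risk minimization per round.

## 5 Collectives of every size

We now drop concavity. Suppose the population starts at a strategy $M_0$. A group of size $\alpha_1$ moves to a random strategy $M_1$ with mean $M_0$. A subgroup of size $\alpha_2$ then moves on to $M_2$, and so forth.

**Definition 2 (Nested deviation).** A nested deviation consists of sizes $1\ge\alpha_1\ge\dots\ge\alpha_k\ge0$ and a martingale $M_0,\dots,M_k$ with finitely many values in $K$, where $M_0$ is constant. The population's pooled strategy after $i$ steps is
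$$Y_i=M_0+\sum_{l=1}^i\alpha_l(M_l-M_{l-1}).$$
We write $U^\infty$ for the supremum of $\mathbb E\,V(M_k,Y_k)$ over all nested deviations.

**Theorem 6 (Value of timing).** *Let $\mathrm T_m$ be the benefit of timing under harmonic retraining with memory $m$. Then*
$$\lim_{m\to\infty}\mathrm T_m=U^\infty-U^\sharp .$$

In a nested deviation, only the innermost group earns $\mathbb E\,V(M_k,Y_k)$. With timing, everyone earns it, because the population's own past plays the role of the outer groups. Appendix B computes the limit for the triangle example of Zhu et al.

**Corollary 2.** *Suppose $V$ is a quadratic polynomial and $\eta^\sharp$ is interior to $K$. Then $\mathrm T_m\to0$ if and only if the problem is concave at every size.*

No other choice of weights removes the need for a condition on the intermediate sizes.

**Proposition 7.** *There is a planar mean estimation problem, strongly concave at sizes $0$ and $1$, in which $\mathrm T\ge1/8$ under weighted retraining with any weights.*

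## 6 Conclusion

When the collective's problem is strongly concave at every size, weighting data by inverse age makes a fixed strategy exactly optimal. It does so with the least possible memory, up to a constant factor. That memory is exponential in the condition number, so a limit on data retention can leave a collective with a permanent incentive to oscillate.

Our results concern long-run average utility and exact data distributions. Sampling noise and discounting are not covered. The lower bound for arbitrary learners uses a dimension that grows with $m$, and we do not determine how much memory nonlinear learners need in a fixed dimension.

## A Proofs

We write $n=m+1$ and $W(\omega)=\sum_jw_je^{-\mathrm ij\omega}$. The map $\eta\mapsto\xi$ multiplies the component $e^{\mathrm i\omega t}$ by $W(\omega)$.

### A.1 Auxiliary results

**Lemma 8.** *If the problem is $\mu$-concave at every size, then every nested deviation satisfies*
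$$\mathbb E\,V(M_k,Y_k)\le U(M_0)-\tfrac\mu2\,\mathbb E\|M_k-M_0\|^2 .$$

*Proof.* With $\alpha_0=1$, we have $Y_i=\alpha_iM_i+\sum_{l<i}(\alpha_l-\alpha_{l+1})M_l$. Hence there is $\eta_0\in K$, determined by $M_0,\dots,M_{i-1}$, such that
$$Y_i=\alpha_iM_i+(1-\alpha_i)\eta_0,\qquad Y_{i-1}=\alpha_iM_{i-1}+(1-\alpha_i)\eta_0 .$$
The conditional Jensen inequality at size $\alpha_i$ gives
$$\mathbb E\,V(M_i,Y_i)\le\mathbb E\,V(M_{i-1},Y_{i-1})-\tfrac\mu2\,\mathbb E\|M_i-M_{i-1}\|^2 .$$
Sum over $i$ and use the orthogonality of martingale increments. ∎

The next lemma approximates the harmonic multiplier by an average of sizes.

**Lemma 9.** *Let $m\ge19$ and take the weights (2). There is a nondecreasing sequence $(a_k)_{k\ge0}$ in $[0,1]$, eventually equal to $1$, with the following property. For $\omega\notin2\pi\mathbb Z$, put $q=\cos^2(\omega/2)$ and let $G$ have law $\mathbb P(G=k)=(1-q)q^k$, $k\ge0$. Then*
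$$|W(\omega)-\mathbb E\,a_G|\le\frac{\pi}{2Z},\qquad \operatorname{Var}(a_G)\le\frac{\pi^2}{24Z^2}.$$
*Moreover,*
$$\delta:=\frac\pi{2Z}+\frac{\pi^2}{48Z^2}<\frac{\pi}{2(\log n-1)} .$$

*Proof.* Note that $r\ge0.9$. Put
$$\zeta=1-re^{-\mathrm i\omega},\qquad \nu=\frac{1-r}{|\zeta|}\le1,\qquad \sigma=\frac{4r}{(1+r)^2}\in(0.997,1),\qquad\Lambda=\log\frac1{1-r}=\log\frac n2 .$$
Then $|\zeta|^2=(1+r)^2(1-\sigma q)$ and $(1-r)^2=(1+r)^2(1-\sigma)$.

*Truncation.* We have $ZW(\omega)=-\log\zeta-S(\omega)$, where $S(\omega)=\sum_{j\ge n}x^j/j$ and $x=re^{-\mathrm i\omega}$. Since
$$\zeta S(\omega)=\frac{x^n}{n}-\sum_{j>n}x^j\Big(\frac1{j-1}-\frac1j\Big),$$
we get $|\zeta S(\omega)|\le2r^n/n\le e^{-2}(1-r)$. Thus $|S(\omega)|\le e^{-2}\nu$. The same computation at $\omega=0$ gives $Z=\Lambda-S(0)$ with $0<S(0)\le e^{-2}$.

*The sizes.* Define
$$b_k=-\log(1+r)+\frac12\sum_{l=1}^k\frac{\sigma^l}{l},\qquad a_k=\frac{\min\{\max\{b_k,0\},Z\}}{Z}.$$
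The $b_k$ increase to $\Lambda>Z$, so $a_k$ is nondecreasing and eventually $1$. Since $\mathbb P(G\ge l)=q^l$,
$$\mathbb E\,b_G=-\log(1+r)-\tfrac12\log(1-\sigma q)=-\log|\zeta| .$$

*Clipping.* We have $b_0>-0.7$, $b_1>-0.2$ and $b_2>0$. Hence $\mathbb E(-b_G)_+\le0.9(1-q)$.

For the upper end, keep only the terms $k<l\le2k+1$ of the series for $\Lambda-b_k$. This gives $\Lambda-b_k\ge\sigma^{2k+2}/4\ge S(0)\sigma^{2k+2}$, and so
$$(b_k-Z)_+\le S(0)(1-\sigma^{2k+2})\le2e^{-2}(1-\sigma^{k+1}).$$
Since $\mathbb E[1-\sigma^{G+1}]=(1-\sigma)/(1-\sigma q)=\nu^2$, we get $\mathbb E(b_G-Z)_+\le2e^{-2}\nu$.

*The mean.* Combining these estimates,
$$Z\,|W(\omega)-\mathbb E\,a_G|\le|\arg\zeta|+3e^{-2}\nu+0.9(1-q).$$
The right side is at most $\pi/2$. Indeed, $\operatorname{Re}\zeta>0$ and $|\zeta|\le2$, so
$$\frac\pi2-|\arg\zeta|\ge\cos(\arg\zeta)=\frac{(1-r)+2r(1-q)}{|\zeta|}\ge\nu+0.9(1-q).$$

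*The variance.* Let $H_k=\sum_{l=1}^k1/l$. We have $|a_k-a_l|\le|H_k-H_l|/(2Z)$, so $\operatorname{Var}(a_G)\le\operatorname{Var}(H_G)/(4Z^2)$. Now $\mathbb E H_G=-\log(1-q)$, and
$$\mathbb E H_G^2=\sum_{k\ge1}q^k\Big(\frac{2H_{k-1}}k+\frac1{k^2}\Big)=\log^2(1-q)+\sum_{k\ge1}\frac{q^k}{k^2}.$$
Thus $\operatorname{Var}(H_G)\le\pi^2/6$.

Finally, $\delta=\frac\pi{2Z}\big(1+\frac\pi{24Z}\big)\le\frac{\pi}{2(Z-\pi/24)}$, and
$$Z-\frac\pi{24}\ge\log n-\log2-e^{-2}-\frac\pi{24}>\log n-1.\qquad ∎$$

The main step compares an arbitrary periodic schedule with a nested deviation. It uses no concavity.

**Lemma 10.** *Consider harmonic retraining with $m\ge19$. Let $(\eta_t)$ have period $N$, mean $\bar\eta$ and variance $v=\frac1N\sum_{t=1}^N\|\eta_t-\bar\eta\|^2$. There is a nested deviation with $M_0=\bar\eta$ and $\mathbb E\|M_k-M_0\|^2=v$ such that*
$$\frac1N\sum_{t=1}^NV(\eta_t,\xi_t)\le\mathbb E\,V(M_k,Y_k)+L\delta v .$$

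*Proof.* Write $\eta_t=\bar\eta+\sum_\omega\hat\eta(\omega)e^{\mathrm i\omega t}$. Here and below, $\omega$ ranges over the nonzero frequencies of $\mathbb Z_N$, so $v=\sum_\omega\|\hat\eta(\omega)\|^2$. The objects $q$ and $G$ of Lemma 9 depend on $\omega$.

*Step 1: the deviation.* Let $\tau_0$ be uniform on $\mathbb Z_N$. Let $\tau_{l+1}=\tau_l+\varepsilon_{l+1}$, where the $\varepsilon_l$ are fair bits, independent of each other and of $\tau_0$. Define
$$(Qf)_t=\tfrac12(f_t+f_{t-1}),\qquad X_l=(Q^l\eta)_{\tau_l}\in K .$$
Given $\tau_{l+1},\tau_{l+2},\dots$, the point $\tau_l$ equals $\tau_{l+1}$ or $\tau_{l+1}-1$ with equal probability. So $(X_l)$ is a reverse martingale.

The multiplier of $Q$ has squared modulus $q<1$. Hence $X_l\to\bar\eta$ uniformly, and $\mathbb E\|X_l-\bar\eta\|^2=\sum_\omega q^l\|\hat\eta(\omega)\|^2$. Set
$$Y=\bar\eta+\sum_{l\ge0}a_l(X_l-X_{l+1}).$$
Choose $p$ with $a_p=1$. The terms with $l\ge p$ sum to $X_p-\bar\eta$. Therefore the martingale $\bar\eta,X_p,\dots,X_0$, with sizes $a_p\ge\dots\ge a_0$, is a nested deviation. Its final pair $(M_k,Y_k)$ is $(\eta_{\tau_0},Y)$, and $\mathbb E\|M_k-M_0\|^2=v$.

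*Step 2: conditioning on the time.* Let $\tilde\xi_t=\mathbb E[Y\mid\tau_0=t]\in K$. We have $\mathbb E[X_l\mid\tau_0=t]=((Q^*Q)^l\eta)_t$, and $(Q^*Q)^l$ has multiplier $q^l$. So $\tilde\xi$ has mean $\bar\eta$ and Fourier coefficients $(\mathbb E\,a_G)\hat\eta(\omega)$.

Orthogonality of the increments gives $\mathbb E\|Y-\bar\eta\|^2=\sum_\omega\mathbb E[a_G^2]\,\|\hat\eta(\omega)\|^2$. Hence
$$\mathbb E\|Y-\tilde\xi_{\tau_0}\|^2=\sum_\omega\operatorname{Var}(a_G)\|\hat\eta(\omega)\|^2\le\frac{\pi^2v}{24Z^2}.$$
By Assumption 2,
$$V(\eta_{\tau_0},Y)\ge V(\eta_{\tau_0},\tilde\xi_{\tau_0})+\big\langle\phi(\eta_{\tau_0},\tilde\xi_{\tau_0}),\,Y-\tilde\xi_{\tau_0}\big\rangle-\tfrac L2\|Y-\tilde\xi_{\tau_0}\|^2 .$$
The inner product has mean zero given $\tau_0$. Thus
$$\frac1N\sum_tV(\eta_t,\tilde\xi_t)\le\mathbb E\,V(\eta_{\tau_0},Y)+\frac{\pi^2Lv}{48Z^2}.\tag{3}$$

*Step 3: from $\tilde\xi$ to $\xi$.* For an $N$-periodic sequence $f$, let $\operatorname{sd}(f)$ be its standard deviation, so that $\operatorname{sd}(f)^2=\frac1{2N^2}\sum_{t,t'}\|f_t-f_{t'}\|^2$.

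For $s\in[0,1]$, put $\xi^s=(1-s)\tilde\xi+s\xi$. It is obtained from $\eta$ by a multiplier of modulus at most one, so $\operatorname{sd}(\xi^s)\le\sqrt v$. By Assumption 2 and Minkowski's inequality, the sequence $g^s_t=\phi(\eta_t,\xi^s_t)$ has $\operatorname{sd}(g^s)\le L\sqrt v$.

The sequence $\xi-\tilde\xi$ has mean zero, and Lemma 9 gives $\operatorname{sd}(\xi-\tilde\xi)\le\frac\pi{2Z}\sqrt v$. Centering $g^s$ and applying Cauchy–Schwarz,
$$\frac1N\sum_t\big[V(\eta_t,\xi_t)-V(\eta_t,\tilde\xi_t)\big]=\int_0^1\frac1N\sum_t\langle g^s_t,\xi_t-\tilde\xi_t\rangle\,ds\le\frac{\pi Lv}{2Z}.$$
Adding (3) proves the claim. ∎

### A.2 Proof of Proposition 3

Identify the plane with $\mathbb C$ and $J$ with multiplication by $\mathrm i$. In every round, the schedule $\eta_t=Re^{\mathrm i\omega t}$ earns
$$R^2\Big(L\sum_jw_j\sin(j\omega)-\frac\mu2\Big).\tag{4}$$

For the sliding window, take $\omega=\pi/n$. The sum equals $\frac1m\cot\frac\pi{2n}$. This is at least $2/\pi>1/2$, because $\cot x\ge1/x-2/\pi$ on $(0,\pi/2]$.

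For exponential forgetting, the sum equals $(1-s)\sin\omega/(1-2s\cos\omega+s^2)$. At $\omega=\arccos\frac{2s}{1+s^2}$ this is $1/(1+s)>1/2$.

For the full history, take $\eta_t=Re^{\mathrm i\log t}$ for $t\ge1$. A Riemann sum gives $\xi_t/\eta_t\to\int_0^1x^{\mathrm i}\,dx=(1-\mathrm i)/2$. The payoff therefore tends to $R^2(L-\mu)/2$. ∎

### A.3 Proof of Theorem 4

Fix a schedule and $N$, and replace the schedule by the periodic extension of $\eta_1,\dots,\eta_N$. This leaves $\xi_t$ unchanged for $m<t\le N$. By Lemmas 10 and 8, the original schedule satisfies
$$\frac1N\sum_{t=1}^NV(\eta_t,\xi_t)\le U(\bar\eta)-\Big(\frac\mu2-L\delta\Big)v+\frac{2m\max|V|}N .$$
The first claim follows from $U(\bar\eta)\le U^\sharp$, $v\le R^2$ and the bound on $\delta$.

Under the hypothesis of the second claim, $c=\mu/2-L\delta$ is positive. Strong concavity at size $1$ gives $U(\bar\eta)\le U^\sharp-c\|\bar\eta-\eta^\sharp\|^2$. To finish, note that $v+\|\bar\eta-\eta^\sharp\|^2=\frac1N\sum_t\|\eta_t-\eta^\sharp\|^2$. ∎

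### A.4 Proof of Theorem 5

*An identity.* The vectors $(\sin(jl\pi/n))_{j=1}^m$, for $l=1,\dots,m$, are orthogonal with squared norm $n/2$. The entries of the $l$-th vector sum to $\cot\frac{l\pi}{2n}$ for odd $l$, and to zero for even $l$.

Let $p=\lfloor n/2\rfloor$, $\omega_k=(2k-1)\pi/n$ and $c_k=\frac2n\cot(\omega_k/2)>0$. Expanding the all-ones vector in this basis gives
$$\sum_{k=1}^pc_k\sin(j\omega_k)=1\qquad(1\le j\le m).\tag{5}$$
Put $\Gamma=\sum_kc_k$. We use $\cot x\le1/x-x/3$, the bound $\frac1{2k-1}\le\frac12\log\frac k{k-1}$ for $k\ge2$, and $p/n\ge0.475$. These give
$$\frac\pi2\Gamma\le2+\log p-\frac{\pi^2p^2}{6n^2}<\log n+1.\tag{6}$$

*Weighted retraining.* Averaging (5) against the weights shows that $\sum_jw_j\sin(j\omega_k)\ge1/\Gamma$ for some $k$. The claim for the planar case follows from (4) and (6).

*Arbitrary learners.* Identify $\mathbb R^{2p+1}$ with $\mathbb C^p\oplus\mathbb R\mathbf e$, where $\mathbf e$ is a unit vector. Let $J$ be multiplication by $\mathrm i$ on $\mathbb C^p$, and let $J\mathbf e=0$. By (5), the unit vectors $x_t=\big(\sqrt{c_k/\Gamma}\,e^{\mathrm i\omega_kt}\big)_{k\le p}$ satisfy
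$$\langle x_t,Jx_{t-j}\rangle=1/\Gamma\qquad(1\le j\le m).$$
By (6), we can choose $\rho\in(0,R)$ such that
$$g:=\frac{L\rho^2}{\Gamma}\ge\frac{\pi LR^2}{2(\log n+1)} .$$
Put $\epsilon=\sqrt{R^2-\rho^2}$, $\eta_t=\rho x_t+\epsilon\mathbf e$ and $b=(g/\epsilon)\mathbf e$. The utility (1) then satisfies
$$u(\eta_t,\theta)=g-\tfrac\mu2R^2+\langle y_t,\theta\rangle,\qquad y_t=LJ^\top\eta_t-b\ne0 .$$
For $1\le j\le m$ we have $\langle y_t,\eta_{t-j}\rangle=g-g=0$. So $y_t$ is orthogonal to everything the learner remembers.

Draw a uniformly random orthogonal matrix $O$. Use the schedule $(O\eta_t)$ and the utility $u(O^\top z,O^\top\theta)$, which again has the form (1). Let $F_t$ be the reflection that negates $y_t$ and fixes its orthogonal complement.

Replacing $O$ by $OF_t$ preserves the law of $O$ and the learner's input in round $t$, but negates $Oy_t$. Hence $\mathbb E\langle Oy_t,\theta_t\rangle=0$, and the expected payoff is $g-\mu R^2/2$ in every round. Payoffs are bounded, so by the reverse Fatou lemma some $O$ has limiting upper average at least $g-\mu R^2/2$. ∎

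### A.5 Proof of Corollary 1

The upper bound is Theorem 4. For the lower bound, suppose $m+1<e^{\pi\kappa-1}$. Since $\kappa\ge2$, the same inequality holds for $m'=\max\{m,19\}$. A learner with memory $m$ also has memory $m'$. Theorem 5 with $L=\kappa\mu$ then gives a problem with $\mathrm T>0$. ∎

### A.6 Proof of Theorem 6

Lemma 10 and the periodic extension in A.3 give $\mathrm T_m\le U^\infty-U^\sharp+L\delta R^2$, and $\delta\to0$ as $m\to\infty$.

For the converse, fix a nested deviation. By continuity of $V$, we may assume $1>\alpha_1>\dots>\alpha_k>0$. Let $\lambda_i=2^{\lfloor\alpha_i\log_2m\rfloor}$. Partition $\mathbb Z$ into *level-$i$ blocks* of length $\lambda_i$, starting at the multiples of $\lambda_i$. These partitions are nested.

For $i=1,\dots,k$ in turn, draw a value of $M_i$ for each level-$i$ block. The draws are conditionally independent, and each follows the conditional law of $M_i$ given the values on the enclosing blocks. Let $M_i(t)$ be the value on the block containing $t$, with $M_0(t)=M_0$. Set
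$$\Delta_i(t)=M_i(t)-M_{i-1}(t),\qquad\eta_t=M_k(t),\qquad Y(t)=M_0+\sum_i\alpha_i\Delta_i(t).$$
Then $(\eta_t,Y(t))$ has the law of $(M_k,Y_k)$, and
$$\xi_t-Y(t)=\sum_{i=1}^k\Big(\sum_jw_j\Delta_i(t-j)-\alpha_i\Delta_i(t)\Big).$$

Fix $i$ and $t$. Let $p_0$ be the total weight of the lags $j$ for which $t-j$ lies in the level-$i$ block of $t$. Let $p_1,p_2,\dots$ be the total weights of the earlier level-$i$ blocks. Given the levels below $i$, the values of $\Delta_i$ on different blocks are independent and centered. The $i$-th summand therefore has second moment at most
$$4R^2\Big((p_0-\alpha_i)^2+\sum_{l\ge1}p_l^2\Big)\le4R^2\Big((p_0-\alpha_i)^2+\max_{l\ge1}p_l\Big).$$

Call $t$ *good* if $h_i:=t\bmod\lambda_i$ is at least $\lambda_i/\log m$ for every $i$. The density of good rounds tends to one as $m\to\infty$.

Since $0\le(1-r^j)/j\le2/n$, we have $\sum_{j\le h}r^j/j=\log h+O(1)$ uniformly for $1\le h\le m$. In particular, $Z=\log m+O(1)$. Uniformly over good rounds,
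$$p_0=\frac{\log h_i+O(1)}Z\to\alpha_i,\qquad\max_{l\ge1}p_l\le\frac1Z\sum_{j=h_i+1}^{h_i+\lambda_i}\frac1j\le\frac{\log(1+\log m)}Z\to0 .$$
So $\mathbb E\|\xi_t-Y(t)\|^2\to0$ uniformly over good rounds.

As $V$ is bounded and uniformly continuous, the expected long-run payoff is at least $\mathbb E\,V(M_k,Y_k)-o(1)$. By the reverse Fatou lemma, some realization of the schedule does at least as well. Taking the supremum over nested deviations gives $\liminf_m\mathrm T_m\ge U^\infty-U^\sharp$. ∎

### A.7 Proof of Corollary 2

Sufficiency is Theorem 4 with $\mu=0$. For necessity, note that the size-$\alpha$ objective has a Hessian $\mathbf H_\alpha$ that depends on neither $\eta$ nor $\eta_0$. If concavity fails at size $\alpha$, choose a small $x$ with $x^\top\mathbf H_\alpha x>0$. Consider the one-step deviation of size $\alpha$ from $\eta^\sharp$ to $\eta^\sharp\pm x$, with a fair sign. It has value $U^\sharp+\frac12x^\top\mathbf H_\alpha x$. Thus $U^\infty>U^\sharp$, and Theorem 6 applies. ∎

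### A.8 Proof of Proposition 7

On the unit disc in $\mathbb C$, take
$$u(z,\theta)=\tfrac38|z|^2-\big|\theta-\tfrac{1+\mathrm i}2z\big|^2 .$$
At sizes $0$ and $1$, the objective is $-\frac18|\eta|^2$ plus an affine function. Also $U(\eta)=-\frac18|\eta|^2$, so $U^\sharp=0$.

The function $W$ is continuous, has $W(0)=1$, and has mean zero over a period. So $\operatorname{Re}W(\omega)=1/2$ for some $\omega$. Replacing $\omega$ by $-\omega$ if needed, we have $0\le\operatorname{Im}W(\omega)\le1$. In every round, the schedule $\eta_t=e^{\mathrm i\omega t}$ earns
$$\tfrac38-\big|W(\omega)-\tfrac{1+\mathrm i}2\big|^2\ge\tfrac18.\qquad ∎$$

## B Example to illustrate Theorem 6

In the triangle example of Zhu et al. (2025), agents report vertices $\mathbf p_1,\mathbf p_2,\mathbf p_3$ of an equilateral triangle with center $0$ and circumradius $R$. The learner estimates the mean, and
$$u(z,\theta)=-\|\mathbf p_1-\theta\|^2-\|\mathbf p_2-\theta\|^2-\|z-\theta\|^2 .$$
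Index a strategy by its mean $\eta$, so that $K$ is the triangle. Then
$$V(\eta,\xi)=-3R^2-2\langle\mathbf p_3,\xi\rangle+2\langle\eta,\xi\rangle-3\|\xi\|^2 .$$
The best fixed strategy is $\eta^\sharp=-\mathbf p_3/2$, and their benefit of coordination is $\frac34R^2$.

By orthogonality of increments, every nested deviation satisfies
$$\mathbb E\,V(M_k,Y_k)=U(M_0)+\sum_i(2\alpha_i-3\alpha_i^2)\,\mathbb E\|M_i-M_{i-1}\|^2\le U(M_0)+\tfrac13\big(R^2-\|M_0\|^2\big).$$
Equality holds for a single step of size $1/3$ to the vertices. The right side is a constant minus $\frac43\|M_0+\frac34\mathbf p_3\|^2$, so it is maximized over $K$ at $M_0=\eta^\sharp$. Theorem 6 gives
$$\lim_{m\to\infty}\mathrm T_m=\tfrac14R^2 .$$
Timing thus adds one third to the benefit of coordination. To earn it, the population tosses a coin about every $m^{1/3}$ rounds, and everyone reports $\mathbf p_1$ or $\mathbf p_2$ accordingly.
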